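# The Exact Transfer Risk of Few-Shot Meta-Learning from Heterogeneous Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much past tasks help on a new one depends on the task distribution and on how the data are spread over the tasks. We determine this dependence exactly for linear regression with Gaussian inputs and a Gaussian task distribution of *unknown* mean and covariance. We work in the high-dimensional limit in which every task has far fewer examples than dimensions. The spectrum of the task covariance may have any limiting shape. Tasks may differ in sample size, noise level and input covariance, and the input covariances need not commute.

We prove a lower bound on the transfer risk of every algorithm, averaged over the orientation of the task covariance. A polynomial-time algorithm that ends in weighted biased regularization comes arbitrarily close to this bound without knowing the spectrum. For isotropic inputs the common value is the minimax risk for the given spectrum. The bounds meet because an underlying nonconvex variational problem becomes convex after one change of variables, which works for all kinds of tasks at once.

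## 1 Introduction

A meta-learner observes tasks drawn from an unknown environment and is judged by its *transfer risk*, its prediction error on a further task from that environment (Baxter, 2000). *How small can this risk be in a given environment? How should datasets of different sizes and designs be combined to reach that limit, and can this be done efficiently?*

Konobeev, Kuzborskij and Szepesvári (2021) studied these questions for linear regression with task parameters drawn from $\mathcal N(\alpha,\Sigma)$. When $\Sigma$ is known, they showed that least squares with the penalty $\|\theta-\hat\alpha\|^2_{\Sigma^{-1}}$ is optimal up to a universal constant. They also observed that an unknown $\Sigma$ brings representation learning into the same model. For that case they proposed the EM algorithm and left the theory open.

For shared low-dimensional representations, most guarantees are rates (Du et al., 2021; Tripuraneni et al., 2021). Niu et al. (2024) allow unequal sample sizes and find the optimal rate of subspace estimation in well-conditioned environments. Cai et al. (2026) remove the dependence on conditioning for tasks with at least as many examples as dimensions. Jin et al. (2024) compute the exact asymptotic risk of weighted ridge regression with a consistent estimate of $\Sigma$. In dimension $d$, their estimate needs sparsity or many more than $d^2$ tasks.

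Exact Bayes risks are also known for matrix sensing with rotationally invariant priors and isotropic measurements (Erba et al., 2024; Xu et al., 2025). Unequal sample sizes and task-specific input covariances destroy the symmetry behind those formulas. Moreover, a formula for the Bayes risk does not say whether an efficient algorithm attains it.

**Our contributions.** We solve the unknown-covariance problem with $\Theta(d)$ heterogeneous tasks, each having $o(d)$ examples. In this regime $\Sigma$ can be learned only in part. We identify the fraction of each eigendirection that can be learned, and from it the optimal transfer risk for any target sample size of the same order and any target input covariance. Our lower and upper bounds agree, constants included. Thus weighted biased regularization remains optimal when its weights must be learned, and there is no gap between statistical and polynomial-time performance.

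The formula also says what a dataset is worth. At the onset of learning, a task with $m_i$ examples counts as $m_i^2$. With rank $s$ and low noise, it counts as $(m_i-s)_+$.

The main new ingredient is the convexity result of Section 4.2. Several tools come from earlier work.

- Debiasing uses approximate message passing and Gaussian conditioning (Donoho et al., 2009; Bayati and Montanari, 2011; Bolthausen, 2014). Romanov and Gavish (2018) combined message passing with spectral denoising.
- The spectral step is a Bethe Hessian (Saade et al., 2014). For isotropic inputs it corresponds to the weighted PCA of Hong et al. (2023). Related spiked models are studied by Behne and Reeves (2022) and Bandeira et al. (2024).
- The lower bound integrates the error of an algorithm, as in the area argument of Montanari and Tse (2006). We integrate over the number of tasks.

## 2 Setup

Task $i$ has an independent parameter $\theta_i\sim\mathcal N(\alpha,\Sigma)$ in $\mathbb R^d$ and independent examples $Y=\theta_i^\top x+\varepsilon$. There are $n_k$ source tasks of *type* $k$, for $k=1,\dots,K$, and one target task of type $0$. A task of type $k$ has $m_k$ examples, with
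$$x\sim\mathcal N(0,\Gamma_k/m),\qquad \varepsilon\sim\mathcal N(0,\sigma_k^2).$$
Here $m$ is a common scale for the sample sizes. Write $\overline{\rm tr}=d^{-1}{\rm tr}$. By rescaling examples, we take $\overline{\rm tr}\,\Gamma_k=1$.

Let $\Sigma=\sum_j\lambda_ju_ju_j^\top$. We fix $K$ and $\sigma_k>0$, and let $d\to\infty$ under the following assumptions.

1. $m\to\infty$, $m/d\to0$, $n_k/d\to\gamma_k\in(0,\infty)$ and $m_k/m\to\mu_k\in(0,\infty)$.
2. $\|\Sigma\|$ is bounded, and $m^{-1}\sum_j\lambda_j\delta_{\lambda_j}$ converges weakly to a measure $H$ of finite mass $|H|$.
3. The eigenvalues of the $\Gamma_k$ stay in a compact subset of $(0,\infty)$, and for all $r\ge0$,
$$\ell_d(r):=d^{-1}\log\det\Big(I+\sum_{k=0}^Kr_k\Gamma_k\Big)\to\ell(r).$$

The last limit always exists along subsequences. Derivatives of $\ell_d$ of each order are uniformly bounded, so they converge too. A shared representation of rank $\Theta(m)$ gives $H$ mass away from zero. A spherical component $(m/d)I$, as in parameter sharing, gives an atom at zero.

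The learner knows the types and the input distributions. It need not know $\alpha$, $\Sigma$, $H$ or the noise levels. Its transfer risk is $\mathcal L=\mathbb E(Y-\hat Y)^2$ on a fresh target example. The expectation is over all data and over a uniformly random orthogonal matrix $U=(u_1,\dots,u_d)$. Some averaging or worst case over $U$ is necessary, since otherwise $\Sigma$ could be built into the learner.

Vector inequalities are coordinatewise. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

## 3 Weighted Biased Regularization on a Subspace

We first describe the predictors that will turn out to be optimal. Let $E$ be a subspace of dimension $O(m)$, and let $\Pi_k$ be the orthogonal projection onto $\Gamma_k^{1/2}E$. Put
$$\Sigma_k=\Gamma_k^{1/2}\Sigma\Gamma_k^{1/2},\quad M_k=\Pi_k\Sigma_k\Pi_k,\quad D_k(E,\tau)=\tfrac1m{\rm tr}\big[\Sigma_k-M_k^2(M_k+\tau I)^{-1}\big].$$
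Let $X$ be the target design multiplied on the right by $\Gamma_0^{-1/2}$, and let $y$ contain the centered labels $Y-\alpha^\top x$. Define
$$\hat\theta=\alpha+\Gamma_0^{-1/2}M_0X^\top(XM_0X^\top+vI)^{-1}y,\qquad v=\sigma_0^2+\tfrac1m{\rm tr}(\Sigma_0-M_0).\tag{1}$$
This is weighted biased regularization within $\alpha+E$, with the rest of the parameter treated as noise.

**Proposition 3.1.** *For fixed $\Sigma$ and $E$, the risk of (1) is $\rho+o(1)$, where $\rho$ solves $\rho=\sigma_0^2+D_0(E,\rho/\mu_0)$.*

*Proof.* The matrices $X\Pi_0$ and $X(I-\Pi_0)$ are independent. Given the first, the relevant second moments are those of a Bayesian linear model with prior covariance $M_0$ and noise variance $v$. The risk is therefore the expectation of
$$v+\tfrac1m{\rm tr}\big[M_0-M_0X^\top(XM_0X^\top+vI)^{-1}XM_0\big].$$
For $M_0$ of bounded norm and rank $O(m)$, this bounded quantity is $\rho+o_P(1)$, where $\rho=v+m^{-1}{\rm tr}[M_0(I+\mu_0M_0/\rho)^{-1}]$ (Tse and Hanly, 1999). This is the stated equation. ∎

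If $E$ captures a fraction $q(\lambda)$ of each eigendirection with eigenvalue $\lambda$, the corresponding limit of $D_0$ is
$$D(q,\tau)=\int\Big(1-\frac{\lambda q(\lambda)^2}{\lambda q(\lambda)+\tau}\Big)dH(\lambda).$$
For such a *profile* $q$, let $\mathcal R(q;\mu,\sigma^2)$ be the solution of $\rho=\sigma^2+D(q,\rho/\mu)$. Since $D(q,\tau)/\tau$ is nonincreasing, the solution is unique. For the same reason, adding $\delta$ to $D$ multiplies it by at most $1+\delta/\sigma^2$. The profile $q\equiv1$ gives the risk with known covariance, and $q\equiv0$ gives $\sigma^2+|H|$.

## 4 Problem-Dependent Bounds

For $r\in[0,\infty)^K$, with $r_0=0$, and for $k=0,\dots,K$, let
$$Q_k(r)=1-\partial_k\ell(r)=1-\lim_d\overline{\rm tr}\Big[\Gamma_k\Big(I+\sum_lr_l\Gamma_l\Big)^{-1}\Big].$$
These functions are nondecreasing, vanish at $0$, and lie in $(0,1)$ elsewhere. For $z\in[0,\infty)^K$, let $r(z)$ be the largest solution of
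$$r_k=\frac{\gamma_kz_k^2Q_k(r)}{1+z_kQ_k(r)},\qquad k=1,\dots,K.\tag{2}$$
It exists and is nondecreasing in $z$, because the right side is monotone and is bounded in $r$.

For noise levels $\tau\in(0,\infty)^K$, write $\lambda/\tau=(\lambda/\tau_k)_k$ and define
$$q_k^\tau(\lambda)=Q_k(r(\lambda/\tau)),\qquad \mathcal T_k(\tau)=\frac{\sigma_k^2+D(q_k^\tau,\tau_k)}{\mu_k}.$$
The first expression describes what can be learned from observations of the task parameters with noise levels $\tau$. The second gives the noise levels that this knowledge makes attainable.

**Proposition 4.1.** *The map $\mathcal T$ is continuous and nondecreasing, and it has exactly one fixed point $\tau^*$. If $\mathcal T(\tau)\le\tau$, its iterates from $\tau$ decrease to $\tau^*$.*

Set
$$\mathcal R^*=\mathcal R\big(q_0^{\tau^*};\mu_0,\sigma_0^2\big).$$

**Theorem 4.2.** *Every sequence of learners satisfies $\liminf_d\mathcal L\ge\mathcal R^*$. This holds even if the learners are given $\alpha$, the noise levels and all eigenvalues of $\Sigma$.*

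**Theorem 4.3.** *For each fixed $N$, Algorithm 1 runs in time polynomial in $d$. Its risk $\mathcal L_N$ does not depend on $\alpha$, and*
$$\lim_{N\to\infty}\limsup_{d\to\infty}\mathcal L_N=\mathcal R^*.$$

If all $\Gamma_k=I$, the algorithm is rotation equivariant, so its risk is the same for every $U$. In that case $\mathcal R^*$ is the limiting minimax risk over environments with the given spectrum.

### 4.1 Interpretation of the Results

For isotropic inputs, all types share one profile. It vanishes when $\sum_k\gamma_k\lambda^2/\tau_k^2\le1$, and otherwise it solves
$$(1-q)\sum_k\frac{\gamma_k\lambda^2}{\tau_k(\tau_k+\lambda q)}=1.\tag{3}$$
The relative value of two tasks therefore depends on the direction being learned. Learning strong directions also lowers $\tau$, which can make weaker directions detectable. The next two results, proved in Appendix D, describe the extremes.

**Corollary 4.4.** *Let $H\ne0$, and let $\bar\lambda$ be the top of its support. Let $\varrho$ be the spectral radius of the $K\times K$ matrix with entries*
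$$\frac{\gamma_l\mu_l^2}{(\sigma_l^2+|H|)^2}\lim_d\overline{\rm tr}(\Gamma_k\Gamma_l).$$
*Then $\mathcal R^*<\sigma_0^2+|H|$ if and only if $\bar\lambda^2\varrho>1$.*

This is the exact point at which a learner can improve on predicting with the mean $\alpha$. For isotropic inputs and equal noise, it depends on the sample sizes only through $\sum_i m_i^2$, summed over source tasks.

**Corollary 4.5.** *Let $\Gamma_k=I$ and $\sigma_k=\sigma$ for all $k$. Suppose $H\ne0$ is supported away from zero, and put $\kappa=\int\lambda^{-1}dH$ and $\Delta=\sum_k\gamma_k(\mu_k-\kappa)_+$. If $\Delta>\kappa$ and $\mu_0>\kappa$, then*
$$\lim_{\sigma\to0}\frac{\mathcal R^*}{\sigma^2}=\frac{\mu_0}{\mu_0-\kappa}\cdot\frac{\Delta}{\Delta-\kappa}.$$

For rank $s\approx\kappa m$, the first factor is the cost of least squares on a known representation. The second is the cost of fitting $ds$ parameters from $\sum_i(m_i-s)_+$ observations. The condition number of $\Sigma$ appears in neither.

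### 4.2 Proof Sketches

For $q\in[0,1)^K$ and scalar arguments respectively, define
$$P(q)=\max_{r\ge0}\Big\{\ell(r)-\sum_kr_k(1-q_k)\Big\},\qquad \chi(q,z)=z(1-q)+\log(1+zq).$$
The maximum exists because $\ell(r)\le\log(1+\sum_kr_k)$. Equation (2) is the stationarity condition for
$$\Psi(z)=\min_q\Big\{P(q)+\sum_k\gamma_k\chi(q_k,z_k)\Big\}.\tag{4}$$
Since $\chi$ is concave in $q$, one might expect several local minima. The change of variables
$$x_k=\psi(q_k):=-\log(1-q_k)-q_k$$
rules this out.

**Lemma 4.6.** *$P$ is convex in $x$.*

This lemma handles noncommuting inputs and is proved in Appendix A. The next one holds for each task separately, which is why heterogeneity causes no harm.

**Lemma 4.7.** *$\chi$ is jointly convex in $(\psi(q),\log z)$ and strictly convex in $\psi(q)$.*

*Proof.* Let $0<q<1$, $\pi=zq/(1+zq)$ and $\eta=z(1-q)$. We have $\chi_q=-z\pi$ and $\psi''/\psi'=1/(q(1-q))$. After its first row and column are multiplied by $\psi'(q)/z$, the Hessian in the new variables is
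$$\begin{pmatrix}\pi(1-\pi+1/\eta)&-\pi(2-\pi)\\-\pi(2-\pi)&\pi(1-\pi)+\eta\end{pmatrix}.$$
By Cauchy–Schwarz and $\sqrt\pi<1$,
$$(1-\pi+1/\eta)\big(\pi(1-\pi)+\eta\big)\ge\big(\sqrt\pi(1-\pi)+1\big)^2>\pi(2-\pi)^2.$$
So the Hessian is positive definite. Continuity covers $q=0$. ∎

Partial minimization now makes $\Psi$ convex in $\log z$, and this gives Proposition 4.1. Appendix B shows that the algorithm does at least as well as iterating $\mathcal T$.

For the lower bound, we reveal the source labels one at a time. The algorithm's prediction errors give an upper bound on their entropy. With many tasks, the accuracy of its subspace gives a matching lower bound. A better predictor at any intermediate stage would contradict this equality. The details are in Appendix C.

## 5 Learning the Task Structure

The algorithm alternates between estimating the task parameters and estimating their covariance. The covariance used on a task is always learned without that task's fold.

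**Algorithm 1** (accuracy parameter $N$).

Set aside $N+2$ batches, each of $n'=\lceil\sqrt{dm}+dm^{-1/4}\rceil$ tasks of type 1. Let $\hat\alpha$ be pooled least squares on one batch, and subtract $\hat\alpha^\top x$ from all labels. Number the other batches $0,\dots,N$. Divide the remaining tasks of each type evenly among $N^2$ folds. For such a task, let $X$ be its design multiplied by $\Gamma_k^{-1/2}$, and let $y$ be its labels.

For $t=0,\dots,N$ and each set $S$ of at most $N-t$ folds, run the following steps on the tasks outside $S$. Iterates are stored separately for each $S$.

1. *Debias.* Consider a task of type $k$ in fold $f$. If $t=0$, set $\hat\theta^0=0$ and $a^0=y$. Otherwise take $\hat M=\hat M_k^{t-1}(S\cup\{f\})$ and $W=\hat M(\hat M+\nu^{t-1}I)^{-1}$, and set
$$\hat\theta^t=W\tilde\theta^{t-1},\qquad a^t=y-X\hat\theta^t+\frac{{\rm tr}\,W}{m_k}a^{t-1}.$$
In both cases, set $\tilde\theta^t=\hat\theta^t+(m/m_k)X^\top a^t$ and $\nu^t=m\|a^t\|^2/m_k^2$.

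2. *Equalize.* For each type, take the largest within-fold median of $\nu^t$, add $1/N$, and round up to a multiple of $1/N$. Call the result $\tau_k=\tau_k^t(S)$. Draw fresh $\zeta_i'\sim\mathcal N(0,I)$. Set $o_i=\tilde\theta_i^t+\sqrt{\tau_k-\nu_i^t}\,\zeta_i'$ if $\nu_i^t\le\tau_k$, and $o_i=\sqrt{\tau_k}\,\zeta_i'$ otherwise.

3. *Find a subspace.* Let $\hat\gamma_kd$ be the number of type-$k$ tasks in use, and let $k(i)$ be the type of task $i$. For $\lambda\in\{1/N,2/N,\dots,N\}$, put $z=\lambda/\tau$ and form
$$\mathbf L_\lambda=\begin{pmatrix}I+\sum_k\hat\gamma_kz_k\Gamma_k&-O\\-O^\top&{\rm diag}(1+z_{k(i)})\end{pmatrix},\qquad O_{\cdot i}=\frac{\sqrt\lambda\,\Gamma_{k(i)}^{1/2}o_i}{\tau_{k(i)}\sqrt d}.$$
Take the eigenvectors of its $\lceil Nm\rceil$ smallest eigenvalues, breaking ties at random, and keep their first $d$ coordinates. Let $E^t(S)$ be the span of these vectors over all $\lambda$.

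4. *Estimate the covariance.* Split each task in batch $t$ into halves. On a half of size $m'$, compute $b=(m/m')\Gamma_1^{-1}\sum xY$. Let $\hat\Sigma$ be the batch average of $(b'b''^\top+b''b'^\top)/2$, where $b'$ and $b''$ come from the two halves. With the projections associated with $E^t(S)$, let $\hat M_k^t(S)$ be $\Pi_k\Gamma_k^{1/2}\hat\Sigma\Gamma_k^{1/2}\Pi_k$ with its eigenvalues clipped to $[0,N]$.

On the target, use (1) with $\hat\alpha$, $\hat M_0=\hat M_0^N(\emptyset)$ and $\hat v=\max\{1/N,\ \|y\|^2/m_0-{\rm tr}\,\hat M_0/m\}$.

The running time is $N^{O(N)}{\rm poly}(d)$.

## 6 Conclusions

For few-shot Gaussian meta-learning with unknown covariance, $K$ scalar fixed-point equations determine the optimal transfer risk, and an efficient learner approaches it. The result is asymptotic and assumes Gaussian inputs of finitely many known types. For anisotropic inputs, optimality is on average over the orientation of $\Sigma$. The recursive use of folds is costly in $N$, and we do not know whether EM itself attains $\mathcal R^*$.

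## Appendix A. Convexity and the Fixed Point

**Proof of Lemma 4.6.** We first show that for $r\ne0$ and $t\in[0,\infty)^K$,
$$\ell\big((t_kr_k)_k\big)-\ell(r)\ge\sum_kr_k\varphi_{t_k}(Q_k(r)),\qquad \varphi_t(u)=\frac{1-u}{u}\log\big(1+(t-1)u\big).\tag{5}$$
It suffices to prove this at finite $d$. Put $R=\sum r_k\Gamma_k$, $E_k=r_kR^{-1/2}\Gamma_kR^{-1/2}$ and $T=\sum t_kE_k$. Then $\sum E_k=I$, and the left side of (5) is
$$\overline{\rm tr}\big[\log(R^{-1}+T)-\log(R^{-1}+I)\big].$$

For $y>0$, the operator Jensen inequality gives $-yT\preceq\log\sum_ke^{-yt_k}E_k$. Monotonicity of ${\rm tr}\exp$ and the Golden–Thompson inequality then give
$${\rm tr}\,e^{-y(R^{-1}+T)}\le\sum_k{\rm tr}\big[E_ke^{-y(R^{-1}+t_kI)}\big].$$
Integrate using $\log x=\int_0^\infty(e^{-y}-e^{-yx})\,dy/y$. The left side of (5) is thus at least
$$\sum_k\overline{\rm tr}\big[E_k\log\big((I+t_kR)(I+R)^{-1}\big)\big]=\sum_kr_k\,\overline{\rm tr}\big[\Gamma_k\,\varphi_{t_k}\big(R(I+R)^{-1}\big)\big].$$
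The function $\varphi_t$ is convex on $(0,1)$, because
$$\varphi_t''(u)=\int_0^{t-1}\frac{2v(1+v)}{(1+vu)^3}\,dv\ge0.$$
Since $\overline{\rm tr}\,\Gamma_k=1$, the scalar Jensen inequality proves (5).

Now let $r$ attain $P(q)$. If $r=0$, then $P(q)=0$, and the zero function supports $P$ at $q$. Otherwise $q_k=Q_k(r)$ whenever $r_k>0$. For these $k$ and any $q'$, set
$$\omega_k=r_k/\psi'(q_k),\qquad t_k=\psi'(q_k')/\psi'(q_k),$$
and set $\omega_k=0$, $t_k=1$ for the other $k$. When $r_k>0$ we have
$$1+(t_k-1)q_k=\frac{1-q_k}{1-q_k'},\qquad t_kr_k(1-q_k')=\omega_kq_k'.$$
Using $(t_kr_k)_k$ in the definition of $P(q')$ and applying (5) gives
$$P(q')\ge P(q)+\sum_k\omega_k\big(\psi(q_k')-\psi(q_k)\big).\tag{6}$$
So $P$ has a supporting affine function of $x$ at every point. ∎

**Lemma A.1.** *For $z>0$, the unique minimizer in (4) is $Q(r(z))$. The solution $r(z)$ is continuous in $(z,\gamma)$ and is the limit of the solutions defined by $\ell_d$.*

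*Proof.* We have $P(q)\to\infty$ as any $q_k\to1$. By Lemmas 4.6 and 4.7 there is a unique minimizer $q$.

Put $r_k=-\gamma_k\chi_q(q_k,z_k)$. The point $Q(r)$ minimizes $q'\mapsto P(q')-r^\top q'$. Since $\chi$ is concave in $q$, replacing $q$ by $Q(r)$ does not increase the objective. Hence $q=Q(r)$, and $r$ solves (2). This settles the case $r(z)=0$.

If $r(z)\ne0$, all its coordinates are positive. At $Q(r(z))$, the slopes in (6) cancel the $x$-derivatives of $\sum\gamma_k\chi$. So that point is the minimizer.

The continuity claims follow from uniqueness. Indeed, the objectives converge locally uniformly, and their minimizers stay in a compact subset of $[0,1)^K$. ∎

Since $Q_k(r)\le C\sum_lr_l$, there is $\lambda_*>0$ such that
$$r(\lambda/\tau)=0\quad\text{whenever }\lambda<\lambda_*\text{ and }\tau_k\ge\sigma_k^2/\mu_k\text{ for all }k.\tag{7}$$

**Proof of Proposition 4.1.** The function $D$ decreases in $q$ and increases in $\tau$. So $\mathcal T$ is nondecreasing, and Lemma A.1 makes it continuous. Define
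$$\Phi(\tau)=\sum_k\gamma_k\Big[\mu_k\log(\mu_k\tau_k)-\mu_k+\frac{\sigma_k^2}{\tau_k}\Big]+\int\frac{\Psi(\lambda/\tau)}{\lambda}\,dH(\lambda).$$
For small $\lambda$ the integrand equals $\sum_k\gamma_k/\tau_k$, which also defines it at zero.

The function $\Psi$ is convex in $\log z$, so the terms $\sigma_k^2/\tau_k$ make $\Phi$ strictly convex in $\log\tau$. By the envelope theorem,
$$\frac{\partial\Phi}{\partial\log\tau_k}=\gamma_k\mu_k\Big(1-\frac{\mathcal T_k(\tau)}{\tau_k}\Big).$$
Hence there is at most one fixed point. Finally, $\sigma_k^2\le\mu_k\mathcal T_k\le\sigma_k^2+|H|$. Points with $\mathcal T(\tau)\le\tau$ therefore exist, and their iterates decrease to a fixed point. ∎

## Appendix B. Proof of the Upper Bound

We prove this bound first because the lower bound uses it. Until the end of the appendix, $N$ is large and fixed while $d\to\infty$.

### B.1 The Held-Out Estimates

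The Gram matrix of the batch used for $\hat\alpha$ is Wishart with $n'm_1\gg d$ degrees of freedom. Its inverse has norm $O(1/n')$ in every $L^p$. Each task contributes an independent centered vector of norm $O(\sqrt d)$ to the normal equations. Hence $\|\hat\alpha-\alpha\|^2=O(d/n')=O(m^{1/4})$ in every $L^p$. The law of this error does not depend on $\alpha$.

In Step 4, given $\theta$, the vectors $b'$ and $b''$ are independent with mean $\theta-\hat\alpha$. Their covariance has norm $O(1+\|\theta-\hat\alpha\|^2/m)$. The space $E^t(S)$ has dimension $O(m)$ and is independent of batch $t$. So the projected estimate has squared Frobenius fluctuation $O_P(m^2/n')=o_P(m)$, and its bias has Frobenius norm $O_P(m^{1/4})$. For large $N$, clipping only reduces the error. Thus
$$\|\hat M_k^t(S)-M_k\|_F=o_P(\sqrt m),\tag{8}$$
where $M_k$ corresponds to $E^t(S)$.

### B.2 The Debiased Estimates

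**Lemma B.1.** *Let a standard Gaussian matrix $G$ receive at most $J$ queries $w\mapsto Gw$ or $a\mapsto G^\top a$, in a fixed order. Each query vector may depend on earlier answers and on independent outside randomness. Let $(p_u)$ and $(p_v')$ be the Gram–Schmidt bases of the two kinds of query vectors.*

*There are independent standard Gaussian vectors $g_u,h_v$, independent of the outside randomness, such that*
$$\tilde G=\sum_ug_up_u^\top+\sum_vp_v'h_v^\top$$
*satisfies $\|(G-\tilde G)w\|\le\xi\|w\|$ and $\|(G-\tilde G)^\top a\|\le\xi\|a\|$ for all queries. Here $\xi^2$ is chi-squared with at most $J^2$ degrees of freedom. If several independent matrices are queried jointly, all their vectors are jointly independent.*

*Proof.* If a query lies in the span of earlier ones, extend the basis by any new unit vector. Given the past, the part of $G$ orthogonal on both sides to earlier queries is standard Gaussian.

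Obtain $g_u$ from $Gp_u$ by replacing its coordinates along earlier $p_v'$ with fresh standard normals $\xi_{uv}$. Obtain $h_v$ from $G^\top p_v'$ in the same way, using the earlier $p_u$. Each new vector is standard Gaussian given the past, also when several matrices are queried.

For each pair $(u,v)$, one of $\langle g_u,p_v'\rangle$ and $\langle h_v,p_u\rangle$ equals $p_v'^\top Gp_u$, and the other equals $\xi_{uv}$. Hence
$$(\tilde G-G)p_u=\sum_v\xi_{uv}p_v',\qquad(\tilde G-G)^\top p_v'=\sum_u\xi_{uv}p_u.$$
Take $\xi^2=\sum\xi_{uv}^2$. ∎

Fix a task $i$ of type $k$. Put $\mu=m_k/m$, $\vartheta=\Gamma_k^{1/2}(\theta_i-\hat\alpha)$ and $w^t=\vartheta-\hat\theta^t$. Since $y-X\hat\theta^t=\varepsilon+Xw^t$, the algorithm accesses $G=\sqrt mX$ only through the queries $w^t$ and $a^t$. Their number, over all $(t,S)$, is bounded in terms of $N$.

We read the same construction in two ways.

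- Applied to all tasks together, it shows that all the vectors $h_{iv}$ are independent standard Gaussians. They are independent of $U$, the task parameters and the noise added in Step 2.
- By induction, $\hat M^t(S)$ uses no data from the folds in $S$. So the vectors of task $i$ remain independent standard Gaussians given $U$, the held-out batches and all other folds.

The next lemma uses the second conditioning, restricted to $\|\hat\alpha-\alpha\|^2\le m^{1/3}$. Its error terms are uniform in that conditioning.

**Lemma B.2.** *Let $c_v=\langle p_v',a^t\rangle/(\mu\sqrt m)$, so that $\sum c_v^2=\nu^t$. Then*
$$\mathbb E\Big\|\tilde\theta^t-\vartheta-\sum_vc_vh_v\Big\|^2=o(m).\tag{9}$$
*Moreover, $\mu\nu^0=\sigma_k^2+{\rm tr}\,\Sigma_k/m+o_P(1)$. With the matrix $W$ used at step $t+1$,*
$$\mu\nu^{t+1}=\sigma_k^2+\tfrac1m{\rm tr}\big[(I-W)\Sigma_k(I-W)+\nu^tW^2\big]+o_P(1).\tag{10}$$

*Proof.* Let $\Pi$ project onto the sum of the ranges of all matrices $\hat M$ used on this task. Under the conditioning, $\Pi$ is fixed and has rank $O(m)$. So $\|X\Pi\|$ has bounded moments. By the updates, so do $\|a^t\|/\sqrt m$ and $\|w^t\|/\sqrt m$.

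Write $\approx$ for equality up to a vector of norm $o_P(\sqrt m)$. We prove by induction that
$$a^t\approx\varepsilon+m^{-1/2}\sum_ug_u\langle p_u,w^t\rangle.\tag{11}$$
For $t=0$ this follows from Lemma B.1 and $\langle h_v,\vartheta\rangle=O_P(\sqrt m)$.

Assume (11). The inner products among $\varepsilon$ and the $g_u$ concentrate, so
$$\mu\nu^t=\sigma_k^2+\|w^t\|^2/m+o_P(1),\qquad m^{-1/2}\sum_up_u\langle g_u,a^t\rangle\approx\mu w^t.\tag{12}$$
By Lemma B.1, the error vector in (9) is $(\mu\sqrt m)^{-1}\sum_up_u\langle g_u,a^t\rangle-w^t$, up to norm $\xi\|a^t\|/(\mu\sqrt m)$. Divided by $\sqrt m$, it tends to zero in probability and has bounded moments. This proves (9).

For a fixed value of $\nu$, the matrix $W=\hat M(\hat M+\nu I)^{-1}$ is deterministic, with norm at most one and rank $O(m)$. Quadratic forms of $W$ and $W^2$ in $\vartheta$ and the $h_v$ are then within $o_P(m)$ of their means. A finite net makes this uniform over $\nu$ in compact subsets of $(0,\infty)$. By (12) it therefore holds at $\nu=\nu^t$.

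Substitute (9) into $w^{t+1}=\vartheta-W\tilde\theta^t$, and use $\|Wh_v\|=O_P(\sqrt m)$. This gives
$$\langle h_v,w^{t+1}\rangle=-c_v\,{\rm tr}\,W+o_P(m).$$
It also shows that $\|w^{t+1}\|^2$ equals the trace in (10), up to $o_P(m)$. The display implies
$$m^{-1/2}\sum_vp_v'\langle h_v,w^{t+1}\rangle\approx-\frac{{\rm tr}\,W}{m_k}a^t.$$
The last term in the update of $a^{t+1}$ cancels this. So (11) holds at $t+1$, and (12) gives (10). ∎

By (10), the values $\nu^t$ for a given $S$, fold $f$ and type $k$ concentrate around a common number $\bar\nu^t$. We have ${\rm tr}\,\Sigma_k/m\to|H|$ in probability. By (8), we may replace $\hat M$ with $M_k$ in (10), obtaining
$$\mu_k\bar\nu^{t+1}=\sigma_k^2+D_k\big(E^t(S\cup\{f\}),\bar\nu^t\big)+o_P(1).\tag{13}$$
Consequently, w.h.p. every $\tau^t(S)$ lies in the box
$$\mathcal B=\prod_k\big[\sigma_k^2/\mu_k,\ (\sigma_k^2+|H|)/\mu_k+3\big],$$
and only $o_P(d)$ tasks have $\nu_i^t>\tau_k$. Count $\zeta_i'$ among the $h_{iv}$. Then there are unit vectors $e_i$ of bounded dimension such that
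$$\sum_i\Big\|o_i-\Gamma_{k(i)}^{1/2}(\theta_i-\alpha)-\sqrt{\tau_{k(i)}}\sum_ve_{iv}h_{iv}\Big\|^2=o_P(dm).\tag{14}$$
The $e_i$ depend on the data. We will handle all their possible values at once.

### B.3 The Spectral Step

Let $B$ have as columns the $s=O(m)$ eigenvectors $u_j$ with $\lambda_j\ge\lambda_*$. Put
$$C_j=\Big(I+\sum_kr_k(\lambda_j/\tau)\Gamma_k\Big)^{-1}.$$
Call $E$ *$(\tau,\delta)$-accurate* if some $\hat B$ with columns in $E$ satisfies, for each $\Gamma\in\{I,\Gamma_0,\dots,\Gamma_K\}$,
$$(B-\hat B)^\top\Gamma(B-\hat B)\preceq{\rm diag}\big(\overline{\rm tr}(\Gamma C_j)\big)+\Omega_\Gamma,\qquad\Omega_\Gamma\succeq0,\quad{\rm tr}\,\Omega_\Gamma\le\delta m.\tag{15}$$
Increasing $\tau$ preserves this property.

We have $(I-\Pi_k)\Gamma_k^{1/2}\hat B=0$, and $B^\top\Gamma_kB-I$ has nuclear norm $o_P(m)$. So (15) gives
$$B^\top\Gamma_k^{1/2}\Pi_k\Gamma_k^{1/2}B\succeq{\rm diag}\big(q_k^\tau(\lambda_j)\big)$$
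up to nuclear norm $\delta m+o_P(m)$. The function $x^2/(x+\nu)$ is increasing and 1-Lipschitz. Hence, for all $\nu>0$,
$$D_k(E,\nu)\le D(q_k^\tau,\nu)+C\delta+o_P(1).\tag{16}$$

Next, let $\mathbf Z$ be symmetric with zero diagonal blocks. Let its upper right block have $O(d)$ independent columns $\mathcal N(0,z_{k(i)}\Gamma_{k(i)}/d)$, with $z$ bounded. Write $\mathcal S(\mathbf N)=\mathbb E\,\mathbf Z\mathbf N\mathbf Z$.

**Lemma B.3.** *Let $\mathbf A'$ be deterministic and bounded. Suppose $\mathbf N^{-1}+\mathcal S(\mathbf N)\preceq\mathbf A'-2cI$ for some $\mathbf N\succ0$ and a constant $c>0$. Then $\mathbf A'-\mathbf Z\succeq cI$ w.h.p. For bounded deterministic $\mathbf T$,*
$$d^{-1}{\rm tr}\,\mathbf T\big[(\mathbf A'-\mathbf Z)^{-1}-\mathbf M'\big]=o_P(1),$$
*where $\mathbf M'$ is the least positive definite solution of $\mathbf M'^{-1}+\mathcal S(\mathbf M')=\mathbf A'$. This solution is the limit of the iteration $\mathbf M'\leftarrow(\mathbf A'-\mathcal S(\mathbf M'))^{-1}$ from zero.*

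*Proof.* Let $\mathbf Z_{\rm free}$ be obtained by replacing the underlying Gaussians with free semicircular variables. Here $\|\mathbb E\mathbf Z^2\|=O(1)$, and the covariance matrix of the entries has norm $O(1/d)$. Under these conditions, Bandeira, Boedihardjo and van Handel (2023) prove two facts. First, w.h.p. the spectrum of $\mathbf A'-\mathbf Z$ lies within $o(1)$ of that of $\mathbf A'-\mathbf Z_{\rm free}$. Second, at each fixed nonreal point, the expected resolvent differs from the partial trace of the free resolvent by $o(1)$ in norm.

Lehner's (1999) formula gives $\pm\mathbf Z_{\rm free}\preceq\mathbf N^{-1}+\mathcal S(\mathbf N)$, which proves the spectral gap. The Gaussian Poincaré inequality concentrates the resolvent traces, and the gap lets the nonreal point tend to zero.

The Neumann series for the free inverse converges. Its partial trace is a sum of positive semidefinite terms indexed by noncrossing pairings. The stated iteration collects these terms by nesting depth. By monotonicity, its limit lies below every positive definite solution. ∎

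**Lemma B.4.** *There are $\delta_N\to0$ such that, w.h.p., every $E^t(S)$ is $(\tau^t(S),\delta_N)$-accurate.*

*Proof.* There are finitely many choices of $t$, $S$ and grid point $\tau\in\mathcal B$, so fix one. Also fix $\epsilon>0$. Constants $c,C$ may depend on $\epsilon$ but not on $N$.

Group the columns of $B$ into bins $J_\lambda$ by rounding $\lambda_j$ up to the grid. For each bin, let $r$ be the largest solution of (2) defined by $\ell_d$ and $\hat\gamma$, at $z=\lambda/\tau$. Let $q_k$ be the corresponding values of $Q_k$. Call the bin *active* if $\lim_d\max_kr_k\ge\epsilon$.

*Step 1: independent Gaussian noise.* Suppose first that $o_i=\Gamma_k^{1/2}(\theta_i-\alpha)+\sqrt{\tau_k}\,\zeta_i$, with independent standard Gaussian $\zeta_i$. Write
$$\theta_i-\alpha=\sum_j\sqrt{\lambda_j}\,w_{ji}u_j,\qquad v_j=\big(u_j,\ w_j/\sqrt d\big),$$
where the $w_{ji}$ are standard normal. For bounded $\mathbf T$ independent of the $v_j$, a second-moment calculation gives
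$$v_j^\top\mathbf Tv_{j'}=1_{\{j=j'\}}\,d^{-1}{\rm tr}\,\mathbf T+O_{L^2}(d^{-1/2}).\tag{17}$$

For an active bin, split $\mathbf L_\lambda=\mathbf A-\mathbf Z-\mathbf Y$ into its deterministic, noise and signal parts. Then $\mathbf A=I+\mathcal S(I)$, and $\|\mathbf Y\|_F^2\le Cm$ w.h.p. Set
$$\mathbf Q={\rm diag}\Big(\sum_kr_k\Gamma_k,\ (z_{k(i)}q_{k(i)})_i\Big),\qquad\mathbf M=(I+\mathbf Q)^{-1}.$$
The spectrum of $\mathbf Q$ lies in $[c,C]$, and (2) says that $\mathcal S(I-\mathbf M)=\mathbf Q$. For $0\le\eta<1$, put
$$\mathbf M_\eta=\mathbf M+\eta(I-\mathbf M),\qquad\mathbf E_\eta=\eta(1-\eta)\mathbf Q^2(I+\eta\mathbf Q)^{-1}.$$
Direct substitution gives
$$\mathbf M_\eta^{-1}+\mathcal S(\mathbf M_\eta)=\mathbf A-\mathbf E_\eta.$$
Thus Lemma B.3 applies to $\mathbf A-\mathbf E_\eta$ for small $\eta$, with $\mathbf N=\mathbf M_{1/2}$. At $\eta=0$, the least solution is $\mathbf M$, because the iteration from zero corresponds to iterating (2) downward to its largest solution.

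Let $\mathbf G=(\mathbf A-\mathbf Z)^{-1}$ and $\mathbf T={\rm diag}(\Gamma,0)$, with $\Gamma$ as in (15). From $(\mathbf A-\mathbf E_\eta-\mathbf Z)^{-1}\succeq\mathbf G+\mathbf G\mathbf E_\eta\mathbf G$ we obtain
$$d^{-1}{\rm tr}(\mathbf T\mathbf G\mathbf E_\eta\mathbf G)\le\eta\,d^{-1}{\rm tr}\,\mathbf T(I-\mathbf M)+o_P(1).$$
Dividing by $\eta$ and letting $\eta\to0$ gives
$$d^{-1}{\rm tr}(\mathbf T\mathbf G\mathbf Q^2\mathbf G)\le d^{-1}{\rm tr}\,\mathbf T(I-\mathbf M)+o_P(1).\tag{18}$$

For $j\in J_\lambda$, define $\hat v_j=(\hat u_j,\hat w_j)=\mathbf G\mathbf Qv_j$. The matrix $\hat V_\lambda$ with these columns has norm at most $C$ w.h.p. Let $w_j^{(k)}$ be $w_j$ with its entries outside type $k$ set to zero. By (17), Lemma B.3 and $\mathbf M\mathbf Q=I-\mathbf M$,
$$\langle\Gamma_ku_j,\hat u_j\rangle=q_k+o_P(1),\qquad\big\langle w_j^{(k)}/\sqrt d,\hat w_j\big\rangle=\frac{\hat\gamma_kz_kq_k}{1+z_kq_k}+o_P(1).$$
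On the event that $\mathbf G$ is bounded, these errors also vanish in $L^2$.

The contribution of direction $j$ to $\mathbf Y$ has upper right block
$$\sqrt{\lambda_j/\lambda}\sum_kz_k\Gamma_ku_jw_j^{(k)\top}/\sqrt d.$$
It therefore maps $\hat v_j$ to $\sqrt{\lambda_j/\lambda}\,\mathbf Qv_j+o_P(1)$. The other directions together contribute mean square $O({\rm tr}\,\Sigma/d)=o(1)$. Indeed, their coefficient vectors are independent and centered, and each $u_{j'}$ is uniform on the unit sphere of $u_j^\perp$. Since $(\mathbf A-\mathbf Z)\hat v_j=\mathbf Qv_j$,
$$\|\mathbf L_\lambda\hat V_\lambda\|_F^2\le C|J_\lambda|/N^2+o_P(m).\tag{19}$$

Equations (17) and (18) also give
$$(u_j-\hat u_j)^\top\Gamma(u_j-\hat u_j)\le d^{-1}{\rm tr}(\mathbf T\mathbf M)+o_P(1).$$
Take $\hat u_j=0$ in inactive bins, and let $\hat B=(\hat u_j)_j$. By (17), the off-diagonal part of the left side of (15) has squared Frobenius norm $O_P(m^2/d)$. Its nuclear norm is thus $o_P(m)$. Inactive bins cost $O(\epsilon)$ per column. By Lemma A.1, rounding $\lambda_j$ and replacing $\gamma$ by $\hat\gamma$ cost an amount per column that vanishes with $N$. So $\hat B$ satisfies (15) w.h.p. with $\delta=O(\epsilon)+o_N(1)$.

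*Step 2: the actual noise.* Replace the $o_P$ terms above by deterministic bounds that hold w.h.p. Given $U$ and the task parameters, let $\mathcal G$ be the set of noise matrices $\zeta$ for which the conclusions of Step 1 hold. W.h.p., $\mathcal G$ has Gaussian measure at least $1/2$.

Choose a $1/m$-net for each unit vector $e_i$ in (14). There are $\exp(O(d\log m))$ joint choices. For each fixed choice, the matrix with columns $\sum_ve_{iv}h_{iv}$ is standard Gaussian. By Gaussian isoperimetry, its squared Frobenius distance from $\mathcal G$ exceeds $d\sqrt m$ with probability at most $\exp(-d\sqrt m/2)$. A union bound covers all choices. Rounding the $e_i$ changes the matrix by $O_P(\sqrt d/m)$ in operator norm.

By (14), the actual $\mathbf L_\lambda$ thus differs from its value at some point of $\mathcal G$ by two terms. One has Frobenius norm $o_P(\sqrt m)$, and the other has operator norm $o_P(1)$. So (19) persists, with the $\hat V_\lambda$ belonging to that point.

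By Weyl's inequality, all but the $\lceil Nm\rceil$ smallest eigenvalues of $\mathbf L_\lambda$ are at least $c-C/\sqrt N-o_P(1)\ge c/2$. By (19), projecting the columns of the $\hat V_\lambda$ onto the retained eigenspaces changes them by total squared norm at most $Cm/N^2+o_P(m)$. The first $d$ coordinates of the projected columns lie in $E^t(S)$. They satisfy (15) with an extra error $C/N+o_P(1)$ in $\delta$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

### B.4 Proof of Theorem 4.3

Let $\bar\tau^t=\max_S\tau^t(S)$. By (13), (16) and Lemma B.4, w.h.p.
$$\bar\tau^t\in\mathcal B,\qquad\bar\tau^{t+1}\le\mathcal T(\bar\tau^t)+o_N(1)\quad\text{for all }t<N.$$
Let $\tau^{\max}$ be the top corner of $\mathcal B$, and fix $t_0$. Applying this inequality over the last $t_0$ rounds gives $\bar\tau^N\le\mathcal T^{t_0}(\tau^{\max})+o_N(1)$. Proposition 4.1 and Lemma A.1 now show that, w.h.p.,
$$E^N(\emptyset)\text{ has dimension }O(m)\text{ and is }(\tau^*,o_N(1))\text{-accurate}.\tag{20}$$
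By Proposition 3.1 and (16), predictor (1) on this subspace has risk at most $\mathcal R^*+o_N(1)+o_P(1)$.

It remains to insert the estimates. Given $X\Pi_0$, the second-moment matrix of $y$ has norm $O_P(1)$. By (8) and the resolvent identity, replacing $M_0$ with $\hat M_0$ changes the estimated parameter by $o_P(\sqrt m)$. The same holds for replacing $\alpha$ with $\hat\alpha$, and for replacing $v$ with $\hat v=v+o_P(1)$.

The clipping of $\hat M_0$ and $\hat v$ bounds all moments of the loss, so the risk bound holds in expectation. Theorem 4.2 supplies the reverse inequality. ∎

## Appendix C. Proof of the Lower Bound

We may assume that $\alpha=0$ is known. Let the $j$th source task of type $k$ arrive at time $j/(\gamma_kd)$. Let $\mathcal L_k(t,u)$ be the Bayes risk on a new task of type $k$ with $\lfloor um\rfloor$ examples, given the tasks that arrived before time $t$. It is bounded above and away from zero, and it is nonincreasing in both arguments.

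Write $q_{k,t}$ for the profiles at the fixed point when $\gamma$ is replaced by $t\gamma$. Put $\mathcal R_k(t,u)=\mathcal R(q_{k,t};u,\sigma_k^2)$. Appendix B gives
$$\limsup_d\mathcal L_k(t,u)\le\mathcal R_k(t,u).\tag{21}$$

Consider the differential entropy of the labels received by time $t$, given their inputs. Subtract $\frac12\log(2\pi e)$ per label, multiply by $2/(dm)$, and call the result $\mathcal H_d(t)$. The chain rule and the Gaussian maximum-entropy bound give
$$\mathcal H_d(t_2)-\mathcal H_d(t_1)\le\sum_k\gamma_k\int_{t_1}^{t_2}\!\!\int_0^{\mu_k}\log\mathcal L_k(t,u)\,du\,dt+o(1).\tag{22}$$

### C.1 The Area under the Learning Curves

For a profile $q$, define
$$G_k(q,\tau)=\mu_k\log(\mu_k\tau)-\mu_k+\frac{\sigma_k^2}{\tau}+\int\frac{\chi(q(\lambda),\lambda/\tau)}{\lambda}\,dH,\qquad F_k(q)=\min_\tau G_k(q,\tau).$$
The integrand is $1/\tau$ at $\lambda=0$. The minimizer satisfies $\mu_k\tau=\mathcal R(q;\mu_k,\sigma_k^2)$. Differentiating in $\mu_k$, and noting that $F_k\to0$ as $\mu_k\to0$, gives
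$$F_k(q)=\int_0^{\mu_k}\log\mathcal R(q;u,\sigma_k^2)\,du.$$

Let $V(t)$ be the minimum of $\Phi$ when $\gamma$ is replaced by $t\gamma$. By (4),
$$V(t)=\min_q\Big\{\int\frac{P(q(\lambda))}{\lambda}\,dH+t\sum_k\gamma_kF_k(q_k)\Big\},$$
where the profiles vanish near zero. By Appendix A, the minimum is attained at $(q_{k,t})_k$, which are the profiles the algorithm reaches.

Thus $V$ is concave, with supergradient $\sum_k\gamma_kF_k(q_{k,t})$, and $V(0+)=0$. Hence
$$V(T)=\sum_k\gamma_k\int_0^T\!\!\int_0^{\mu_k}\log\mathcal R_k(t,u)\,du\,dt.\tag{23}$$

### C.2 The Entropy of the Labels

**Lemma C.1.** *For every $t>0$, $\liminf_d\mathcal H_d(t)\ge V(t)$.*

*Proof.* First assume that all nonzero eigenvalues of $\Sigma$ exceed a positive constant. Fix a large $T$, and let $r(\lambda)$ and $q_k(\lambda)$ describe the fixed point at $T\gamma$. As $T\to\infty$, we have $q_k\to1$ uniformly on the support of $H$. Indeed, every fixed positive $r$ is eventually a subsolution of (2). In particular, $B$ contains all eigenvectors with nonzero eigenvalue when $T$ is large.

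Given $\Sigma$ and the inputs, the labels are Gaussian. The chain rule and the concentration statement in the proof of Proposition 3.1 show that their normalized entropy tends to $T\sum_k\gamma_kF_k(1)$. Therefore
$$\mathcal H_d(T)=T\sum_k\gamma_kF_k(1)+\frac2{dm}I(\Sigma;\text{data})+o(1).\tag{24}$$

*Information in an accurate subspace.* Write $B=\mathsf G(\mathsf G^\top\mathsf G)^{-1/2}$, where $\mathsf G$ has independent columns $\mathsf g_j\sim\mathcal N(0,I/d)$. Then $\|\mathsf G-B\|=o_P(1)$ and $I(\mathsf G;\text{data})=I(\Sigma;\text{data})$.

Fix $\delta\in(0,1)$. Sum the diagonal entries of (15), with weight $1$ for $\Gamma=I$ and weight $r_k(\lambda_j)$ for $\Gamma=\Gamma_k$. By (20), for large $N$ the learned subspace $E$ satisfies, w.h.p.,
$$\sum_j\min_{b\in E}\|\mathsf g_j-b\|_{C_j^{-1}}^2\le s+\delta m,\qquad\|\mathsf G\|_F^2\ge s-\delta m.\tag{25}$$

For a deterministic $E$ of dimension $O(m)$, the $j$th minimum is $\mathsf g_j^\top A_j\mathsf g_j$. Here $0\preceq A_j\preceq C_j^{-1}$, and $C_j^{-1}-A_j$ has rank $O(m)$. Interlacing gives
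$$\log\det(A_j+\delta I)\ge d\,\ell_d(r(\lambda_j))-O(m).$$
Apply Markov's inequality to $\exp\{\frac d2\sum_j\mathsf g_j^\top((1-\delta)I-A_j)\mathsf g_j\}$, whose expectation is $\prod_j\det(A_j+\delta I)^{-1/2}$. For deterministic $E$, the probability of (25) is therefore at most
$$p=\exp\Big\{-\frac d2\sum_j\ell_d(r(\lambda_j))+C\delta dm+o(dm)\Big\},$$
where $C$ does not depend on $\delta$ or $N$.

Data processing for the indicator of (25) gives $I(\mathsf G;\text{data})\ge(1-o(1))\log(1/p)-\log2$. Letting $\delta\to0$,
$$\liminf_d\frac2{dm}I(\Sigma;\text{data})\ge\int\frac{\ell(r(\lambda))}{\lambda}\,dH.\tag{26}$$

*Comparison with $V$.* Let $\tau_k^\infty$ minimize $G_k(1,\cdot)$, and put $z_k^\infty=\lambda/\tau_k^\infty$. Since $|\chi_q(q,z)|\le z^2/(1+z)$,
$$F_k(q_k)-F_k(1)\le\int\frac{1-q_k}{\lambda}\cdot\frac{(z_k^\infty)^2}{1+z_k^\infty}\,dH.$$
As $T\to\infty$, the fixed point tends to $\tau^\infty$. By (2), uniformly on the support of $H$,
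$$T\gamma_k\frac{(z_k^\infty)^2}{1+z_k^\infty}=(1+o_T(1))\,r_k.$$
We also have $P(q)=\ell(r)-\sum_kr_k(1-q_k)$ and
$$\sum_kr_k(1-q_k)=\lim_d\overline{\rm tr}\Big[I-\Big(I+\sum_kr_k\Gamma_k\Big)^{-1}\Big]\le1.$$
It follows that
$$V(T)\le T\sum_k\gamma_kF_k(1)+\int\frac{\ell(r(\lambda))}{\lambda}\,dH+o_T(1).$$

With (24) and (26), this gives $\liminf_d\mathcal H_d(T)\ge V(T)-o_T(1)$. On the other hand, (21)–(23) and the reverse Fatou lemma give
$$\limsup_d[\mathcal H_d(T)-\mathcal H_d(t)]\le V(T)-V(t).$$
Subtracting and letting $T\to\infty$ proves the lemma in this case.

*General spectra.* Choose $\epsilon$ below the threshold in (7) for $t\gamma$, and not an atom of $H$. Remove from $\Sigma$ its part $\Sigma_{\le\epsilon}$ with eigenvalues at most $\epsilon$, and add $H[0,\epsilon]$ to each noise variance. By (7), this leaves $\Phi$ unchanged on a region containing both minimizers. So $V(t)$ is unchanged.

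For an unwhitened task design $X$,
$$\mathbb E\big\|X\Sigma_{\le\epsilon}X^\top-H[0,\epsilon]I\big\|_F^2\le C\,{\rm tr}\,\Sigma_{\le\epsilon}^2+o(m)\le C'\epsilon m+o(m).$$
Couple the removed signal and the added noise through the square roots of their covariances, and use $(\sqrt a-\sqrt b)^2\le|a-b|$. The original and modified label vectors $\mathbf y,\mathbf y'$ then satisfy $\mathbb E\|\mathbf y'-\mathbf y\|^2\le C\sqrt\epsilon\,dm$ for large $d$.

We finish by continuity of entropy, as in Polyanskiy and Wu (2016). Let $p$ be the density of $\mathbf y$ given the inputs, and let $\sigma=\min_k\sigma_k$. As $p$ is a Gaussian convolution, $-\nabla^2\log p\preceq\sigma^{-2}I$ and $\mathbb E\|\nabla\log p(\mathbf y)\|^2=O(dm)$. By Taylor's theorem and Cauchy–Schwarz,
$$-\mathbb E\log p(\mathbf y')\le-\mathbb E\log p(\mathbf y)+C\epsilon^{1/4}dm.$$
The left side is at least the conditional entropy of $\mathbf y'$. Apply the first case and let $\epsilon\to0$. ∎

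### C.3 Proof of Theorem 4.2

Suppose that some learner has risk at most $\mathcal R^*-2c$ along a subsequence, with $c>0$. Add a source type with covariance $\Gamma_0$, noise $\sigma_0^2$, relative sample size $\mu_0+1$ and arrival rate $\gamma_0=\epsilon$. In this enlarged family, eventually along the subsequence,
$$\mathcal L_0(t,u)\le\mathcal R^*-2c\qquad\text{for each }t>1,\ u>\mu_0.$$

We claim that $\liminf\mathcal R_0(t,u)\ge\mathcal R^*$ as $(\epsilon,t,u)\to(0,1,\mu_0)$. Pass to a sequence along which the original $K$ coordinates of the fixed point converge to some $\tau$. For each $\lambda$, every limit point of $r$ has $r_0=0$ and solves the original equation (2). The limiting profiles are therefore at most $q_k^\tau$.

Fatou's lemma gives $\mathcal T(\tau)\le\tau$, so $\tau\ge\tau^*$. The limiting target profile is then at most $q_0^{\tau^*}$, which proves the claim.

Fix $\epsilon<1$ so small that $\mathcal R_0(t,u)\ge\mathcal R^*-c$ on $[1,1+\epsilon]\times[\mu_0,\mu_0+\epsilon]$. Along the subsequence, (21) then has a fixed positive slack on a set of positive measure. Equations (22) and (23) give $\limsup\mathcal H_d(2)<V(2)$ along that subsequence. This contradicts Lemma C.1. ∎

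## Appendix D. Proofs of the Corollaries

**Corollary 4.4.** Put $\tau_k^0=(\sigma_k^2+|H|)/\mu_k$. Write (2), at $z=\lambda/\tau^0$, as a fixed-point equation for $q=Q(r)$. Its linearization at zero is $\lambda^2$ times the stated matrix, whose entries are positive.

If $\lambda^2\varrho>1$, a small multiple of the Perron vector is a subsolution, so $r\ne0$. Conversely, at a nonzero solution the map lies strictly below its linearization in every coordinate. This forces $\lambda^2\varrho>1$.

Thus, if $\bar\lambda^2\varrho\le1$, then $\tau^*=\tau^0$ and the profiles vanish on the support of $H$. Otherwise, since $\tau^*\le\tau^0$, the target profile is positive near $\bar\lambda$. Then $D(q_0^{\tau^*},\cdot)<|H|$. ∎

**Corollary 4.5.** Take $c>\Delta/(\Delta-\kappa)$. Set $\tau_k=c\sigma^2/(\mu_k-\kappa)$ when $\mu_k>\kappa$, and $\tau_k=(1+|H|)/\mu_k$ otherwise. As $\sigma\to0$, equation (3) gives $\lambda(1-q^\tau(\lambda))\sim c\sigma^2/\Delta$ uniformly. Since
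$$D(q,\tau_k)\le\int(1-q)\,dH+\kappa\tau_k,$$
we have $\mathcal T(\tau)\le\tau$ for small $\sigma$. Hence $\tau^*\le\tau$.

At the fixed point, therefore, $q\to1$ uniformly and $v:=\sigma^2+\int(1-q)\,dH=O(\sigma^2)$. Put $\tau_0^*=\mathcal R^*/\mu_0$. The equations
$$\mu_k=\frac v{\tau_k^*}+\int\frac{q}{\tau_k^*+\lambda q}\,dH,\qquad k=0,\dots,K,$$
imply $v/\tau_k^*\to(\mu_k-\kappa)_+$. Equation (3) then gives $\lambda(1-q)\sim v/\Delta$. So $v=\sigma^2+(\kappa/\Delta+o(1))v$, that is, $v/\sigma^2\to\Delta/(\Delta-\kappa)$. Finally, $\mathcal R^*/v\to\mu_0/(\mu_0-\kappa)$. ∎
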